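# A 3.19-Approximation for Minimum Latency with Point-to-Point Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ride and delivery services lead to minimum latency problems in which a vehicle carries each request directly from its source to its destination. We improve the guarantees of Das, Gollapudi, Kim, Panigrahi and Swamy for these problems in general symmetric metrics. For one vehicle without release times, we reduce the ratio from 3.592 to 3.19. The main ingredient is a new linear program for closed tours, which also gives a $(1+\ln 2+\epsilon)$-approximation for the stacker crane problem. With release times, and latency measured from time zero, we obtain ratios 3.641 for one vehicle, 7.183 for a fleet at one depot, and 8.163 for a fleet at several depots. The previous ratios were 7.183, 8.978 and 41.184. Our algorithms are randomized and run in expected polynomial time, and the latency guarantees hold in expectation.

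## 1 Introduction

A taxi or courier service must decide which vehicle handles each trip and in what order. Customers care about when their own trips finish, so a natural objective is the sum of the completion times, called the total latency. Das et al. [9] modeled this task with point-to-point requests and release times and gave the first constant-factor approximations.

Their algorithms, like those for the classical minimum latency problem, compute a tree, double it, and traverse the resulting tour in a random direction. Doubling loses a factor of two. Moreover, a ride cannot be served backward, and working around this is costly when there are several vehicles. Are these losses necessary? We show that the first can be reduced and the second avoided.

### 1.1 Our Contributions

Section 3 shows that every walk consists of a part that dynamic programming can recover and of clusters of negligible total extent. A cluster can be served by a closed tour, and rotating that tour replaces reversing it. We use this framework to obtain the following results for point-to-point requests.

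1. (Section 4.1) We find a random closed tour that serves at least $q$ requests in expectation. Its expected length is at most $1+\ln2+\epsilon$ times that of the best tour serving $q$ requests.
2. (Section 4.2) We give a **3.19-approximation for one vehicle without release times**. This is our main result.
3. (Section 5) We improve the ratios with release times for one vehicle, one depot, and multiple depots.

| | P2P requests | Point requests, release times | P2P requests, release times |
|---|---|---|---|
| MLP | 3.592 → **3.19** | 7.183 → **3.641** | 7.183 → **3.641** |
| Single-depot $k$-MLP | 8.978 → **7.183** | 7.183 (unchanged) | 8.978 → **7.183** |
| Multi-depot $k$-MLP | 25.488 → **8.163** | 13.728 → **8.163** | 41.184 → **8.163** |

*Table 1: The ratios of [9] and of this paper. P2P stands for point-to-point.*

Except in the single-depot algorithm, the running times are polynomials of very large degree. We make no claim of practicality.

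### 1.2 Related Work

For point requests, Blum et al. [5] gave the first constant factor. The best published ratios that we know are 3.592 for one vehicle [8], and 7.183 and 8.497 for single and multiple depots [16]. For the stacker crane problem, which asks for a shortest closed tour serving all requests, the best published ratio that we know is $9/5$ [10]. Gholami et al. [11] recently broke the factor 2 for $k$-MST by a primal-dual method.

We borrow several ideas. Concatenating geometrically growing tours is from [5, 12], and mixing two tours at no loss is from [1]. Restarting at widely separated times is from [17]. Sweeping by distance and guessing the edges across lightly used cuts is from [6, 18]. Li extends that approach to prize-collecting strolls [14] and combines it with closing fragments into tours [15].

Our rounding reinserts requests one at a time, as in the splitting-off proofs of tree-packing theorems [3, 4, 16]. It combines sampled walks with doubled edges, as in [2, 7]. The resulting trade-off is that of the relative greedy algorithm [19].

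## 2 Problem Formulation

We are given a symmetric metric $(V,c)$, depots $r_1,\dots,r_k$, and a set $R$ of $n$ requests. A vehicle serves request $v$ by driving directly from its source $s_v$ to its destination $d_v$, starting no earlier than its release time $T_v$. Vehicles carry one request at a time and may wait. The latency of $v$ is the time of its delivery. We minimize the total latency, whose optimum is OPT.

MLP is the case $k=1$, with depot $r$. In the single-depot problem all depots coincide. Point requests have $s_v=d_v$. As in [9], all data are integers and $c(r_i,s_v)+c(s_v,d_v)\ge1$ for all $i,v$. Release times are zero until Section 5.

**Notations.** A *walk* is a sequence of *items*, each starting where the previous one ends. An item is an empty *drive* between two points or the *ride* of a request. Section 4.1 adds a third kind. We write $c(e)$ for the cost (length) of an item and $c(A)$ for the total cost of a set of items. The ride of a request that has already been served is executed as a drive.

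Given integer weights $\pi_v\ge0$, equal to 1 unless stated otherwise, $\mathrm{Tour}(o,R',q)$ is the least length of a closed walk from $o$ that serves weight at least $q$ from $R'\subseteq R$. The number $\mu^*<3.5912$ solves $\mu\ln\mu=\mu+1$. Accuracy parameters are small constants. Irrational parameters and random offsets can be discretized at arbitrarily small loss.

## 3 Decomposition Framework

### 3.1 Splitting a Walk

We work with a polynomial-size set $\mathcal T$ of *tokens*, each located at a point of $V$. There are polynomially many possible items, and item $e$ *covers* a set $\mathrm{cov}(e)\subseteq\mathcal T$. We require that the end of $e$ and all tokens it covers lie within distance $c(e)$ of its start.

The *radius* of a walk $Q$ starting at $z$ is
$$\mathrm{rad}(Q)=\max_{e\in Q}\big(c(z,\mathrm{start}(e))+c(e)\big)\le c(Q).$$
All points visited and all tokens covered by $Q$ lie within $\mathrm{rad}(Q)$ of $z$.

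An *atom* is a set $\mathrm{cov}(e)$ or the set of tokens located in a ball. A token set is *$K$-simple* if it is a Boolean combination of at most $K$ atoms. For constant $K$ there are polynomially many such sets.

Fix a walk $P$. A *block* is a pair $(A,U)$, where $A$ is a set of item occurrences of $P$ and $U\subseteq\mathcal T$. Its *strands* are the maximal subwalks of $P$ contained in $A$. It is *$K$-small* if it has at most $K$ strands and $U$ is $K$-simple.

A *split* of $(A,U)$ is a sequence of blocks $(A_i,U_i)$ such that the $A_i$ partition $A$, the $U_i$ are disjoint subsets of $U$, and
$$U\cap\mathrm{cov}(A)\subseteq\bigcup_i\big(U_i\cap\mathrm{cov}(A_i)\big).\tag{1}$$
It has *width* $K$ if every prefix $(\bigcup_{j\le i}A_j,\bigcup_{j\le i}U_j)$ is $K$-small. Its blocks are then $2K$-small, and refining them by splits of width $K'$ gives a split of width $K+K'$. A split of $P$ means a split of $(P,\mathcal T)$.

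A block is a *singleton* if it has at most one item. It is a *cluster of spread $N\rho$* if:

- its items form $N$ disjoint subwalks, called *pieces*, each of radius at most $\rho$; and
- joining pieces whose starts are within distance $2\rho$ gives a connected graph.

**Lemma 1.** *For every $\eta>0$ there is a $K$ such that every walk $P$ has a split of width $K$ into singletons and clusters, where each cluster has at most $K$ pieces and the spreads sum to at most $\eta\,c(P)$.*

*Proof.* We describe two ways to split an $h$-small block $(A,U)$ and then combine them.

*Sweeping.* Fix a point $z$ and an integer $H$, and let $\phi=c(z,\cdot)$. The *footprint* of an item $e$ starting at $x$ is the interval $[\phi(x)-c(e),\phi(x)+c(e)]$. It contains the $\phi$-value of every token that $e$ covers, and consecutive items have intersecting footprints. A real number is *heavy* if it lies in more than $H$ footprints of $A$, and *light* otherwise. The heavy numbers have measure at most $2c(A)/H$.

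Choose light numbers $l_0<\dots<l_m$ with $l_0<0$ such that all footprints lie in $(l_0,l_m)$, and every footprint containing a light number contains some $l_i$. Let $X_i$ be the items whose footprints contain $l_i$. Let $A^i$ be the items whose footprints meet $(-\infty,l_i]$, and put
$$U^i=U\cap\big(\{\phi\le l_i\}\cup\mathrm{cov}(X_i)\big).$$
Then $U\cap\mathrm{cov}(A^i)\subseteq U^i$, and so the sets $U^i$ increase with $i$.

To pass from $(A^{i-1},U^{i-1})$ to $(A^i,U^i)$, first list the items of $X_i\setminus A^{i-1}$ as singletons. Each receives the unlisted tokens of $U$ that it covers. Then list one block, a *slab*, with the remaining items of $A^i$ and the remaining tokens of $U^i$. Footprints of slab items consist of heavy numbers.

To check (1), take a covered token in $U^i\setminus U^{i-1}$. No item of $A^{i-1}$ covers it. If no item of $X_i$ does either, then its $\phi$-value lies in $(l_{i-1},l_i]$, and an item of the slab covers it.

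An item of $A^i$ adjacent to an item of $A\setminus A^i$ belongs to $X_i$. Since $|X_i|\le H$, the split has width $O(h+H)$.

*Clustering.* Fix $\rho\ge0$. From each strand, repeatedly remove the shortest initial segment of radius greater than $\rho$. Suppose that fewer than $h$ segments are removed in total. Make the last item of each segment a singleton. The other items form at most $2h$ pieces of radius at most $\rho$.

List the singletons as above. Then list the connected components of the pieces, each with the unlisted tokens of $U$ within distance $\rho$ of one of its starts. Balls of different components are disjoint, so (1) holds. The width is $O(h)$ and the total spread is at most $2h\rho$.

*Combining the two.* Let $\theta=\eta/4$ and try clustering with $\rho=\theta c(A)/h$. If this succeeds, the spread is at most $2\theta c(A)$.

Otherwise $A$ contains disjoint subwalks $Q_1,\dots,Q_h$ of radius greater than $\rho$. Let $H=\lceil4h/\theta\rceil$ and regard $A$ as a slab. For $i=1,\dots,h$, sweep all current slabs of $A$ from the start of $Q_i$. In sweep $i$ the footprints of $Q_i$ cover $[0,\rho]$, while the heavy numbers of all swept slabs have total measure at most $2c(A)/H\le\rho/2$. The singletons in $Q_i$ therefore cost at least $\rho/4$ afterward. Hence the final slabs cost at most $(1-\theta/4)c(A)$ in total.

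Apply this step to $(P,\mathcal T)$, then to all resulting slabs, and so on. After a number of rounds depending only on $\theta$, the slabs cost at most $\theta c(P)$. Cluster each remaining slab with $\rho=c(A)/h$, which succeeds because radius is at most cost. The total spread is at most $4\theta c(P)$, and all widths depend only on $\theta$. ∎

### 3.2 Assembling a Walk

We search over splits with an *assembly graph*. A node consists of a $K$-simple set $U$ and at most $K$ ordered pairs of points, which record the endpoints of the strands built so far. An arc to a node with set $U'\supseteq U$ adds a bounded number of items and *owns* the tokens $U'\setminus U$. The new strands must be concatenations of the old strands and the added items, each used exactly once.

The graph has polynomial size. A path from the empty node to a node with a single strand describes a walk, and its arcs own disjoint token sets. Conversely, every split of width $K$ with boundedly many items per block gives such a path.

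### 3.3 Plans

In this subsection the tokens are the requests. Request $v$ is located at $s_v$ and is covered by its ride. Weights are polynomially bounded.

A *$\beta$-solver* receives a point $o$, a set $R'$ whose endpoints lie within distance $D$ of $o$, and an integer $q\le\pi(R')$. It returns a distribution over closed walks from $o$ serving requests of $R'$. The expected weight served is at least $q$, and the expected length is at most $\beta\,\mathrm{Tour}(o,R',q)+4D$. We assume $\beta\le3$.

A *plan* has a *skeleton*, which is a walk from $r$ divided into consecutive *windows* $S_0,\dots,S_J$. It also has disjoint request sets $U_b$. Each set has either at most one credited ride on the skeleton, or at most one *stop* in each window. A stop $(o,D,q)$ in window $j$ is located at a point $o$ of $S_j$. It runs the solver with quota $q$ on the requests of $U_b$ with both endpoints within $D$ of $o$.

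The *count* $n_j$ is the weight of the credited rides in windows $0,\dots,j$, plus the quota of the latest stop of each $U_b$ in those windows. Draw the tours of all stops independently. The *load* of window $j$ is
$$\Lambda_j=2c(S_j)+\sum_{\text{stops in window }j}(\text{tour length}+6D),\qquad\lambda_j=\mathbf E[\Lambda_j].$$

**Lemma 2.** *Fix the tours of window $j$. There is a random route from the start of $S_j$ that serves all rides of $S_j$ and of these tours, each at expected time at most $\Lambda_j/2$. It can end at the end of $S_j$ with expected duration $\Lambda_j$, or at the start of $S_j$ with duration $\Lambda_j$.*

*Proof.* Consider a stop whose tour has length $\ell$. Shortcut $o$, pick a uniformly random position on the resulting cycle, and drive from $o$ to the next pickup. Serve the requests in cyclic order and return to $o$. This takes at most $\ell+2D$, which we pad to $\ell+6D$. A ride has length at most $2D$, so each request is delivered at expected time at most $\ell/2+3D$, which is half the padded duration.

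Let $m=c(S_j)$ and $e=\Lambda_j-2m$, and toss a fair coin. On heads, follow $S_j$ and make the stops on the way. On tails, follow $S_j$ without stops, then retrace it empty and make the stops on the way back.

A request in a stop at position $x$ of $S_j$ waits for skeleton travel $x$ or $2m-x$. It waits for every other stop with probability $1/2$. Its expected delivery time is thus at most $m+e/2=\Lambda_j/2$. A skeleton ride ends by time $m+e$ on heads and by time $m$ on tails. Finally, one more empty pass, when needed, reaches the desired end. ∎

**Lemma 3.** *Fix $\eta$ and $J$. Given a $\beta$-solver, coefficients $a_j\ge0$ and targets $q_j$, a polynomial-time algorithm has the following guarantee. Let $P$ be any walk from $r$ with at most one ride per request, split as in Lemma 1. Divide it into $J+1$ nonempty windows so that it serves weight at least $q_j$ by the end of window $j$. Let $M_j$ and $W_j$ be the costs of its singleton items and cluster items up to that point, with $M_{-1}=0$. Then the algorithm returns a plan with $n_j\ge q_j$ for all $j$ and*
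$$\sum_ja_j\lambda_j\le\sum_ja_j\bar\lambda_j,\qquad\bar\lambda_j=2(M_j-M_{j-1})+\beta W_j+40\eta\,c(P).$$

*Proof.* Use the assembly graph of width $K+J$, with each strand labeled by its window. Only strands with equal labels may be concatenated. An arc adds either one item, credited if it is the ride of an owned request, or some drives together with stops for the owned set. Stops are located at starts of these drives.

Run the solver in advance on all polynomially many possible stops, and store the count vector in the nodes. The objective is additive over arcs. We take a shortest path to a node that meets the targets and has one strand per window, where these strands form a walk from $r$.

It remains to derive such a path from $P$. Keep the singletons. Consider a cluster of spread $\Delta=N\rho$. Cut its strands at the window boundaries and replace each by a direct drive. This adds at most $2\Delta$ to each skeleton window.

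In each window $j$ that the cluster meets, put a stop at the start $o$ of one of these drives. All points of the cluster are within some distance $D\le2\Delta$ of $o$. The quota is the weight that the cluster serves by the end of window $j$. By (1), these requests belong to the cluster's token set.

Let $w$ be the cost of the cluster's items up to the end of window $j$. Double a spanning tree on the starts of the pieces, traverse the relevant prefix of each piece and return to its start, and connect $o$. This gives a tour of length at most $w+5\Delta$ that meets the quota. The cluster therefore contributes at most $4\Delta+\beta(w+5\Delta)+10D\le\beta w+40\Delta$ to $\lambda_j$. Summing over the clusters proves the bound. ∎

## 4 Point-to-Point Requests

This section proves the following two results.

**Theorem 4.** *MLP with point-to-point requests and no release times has a randomized 3.19-approximation that runs in expected polynomial time.*

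**Theorem 5.** *Fix $\epsilon>0$. Given $o$, $R$ and $q\le|R|$, we can compute in expected polynomial time an explicit distribution over closed walks from $o$. It serves at least $q$ requests in expectation and has expected length at most $(1+\ln2+\epsilon)\,\mathrm{Tour}(o,R,q)$.*

For $q=|R|$, every walk in the support serves all requests. The shortest one is then a $(1+\ln2+\epsilon)$-approximation for the stacker crane problem.

### 4.1 Closed Tours

Let $\ell=\mathrm{Tour}(o,R,q)$. We may assume $\ell>0$. Guess the largest round-trip length $\Gamma=c(o,s_v)+c(s_v,d_v)+c(d_v,o)$ among the requests of an optimal tour, and delete all requests with longer round trips. Then $\Gamma\le\ell\le n\Gamma$.

The *scales* are $0,1,2,4,\dots,\omega_{\max}$, where $\omega_{\max}$ is the least power of two that is at least $2n\Gamma$. For each request $v$ and each scale $\rho<\omega_{\max}$, we create a token $(v,\rho)$ located at $s_v$. The ride of $v$ covers all tokens of $v$.

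For each point $x$ and scale $\omega$ we introduce an item called a *port*. The port $(x,\omega)$ starts and ends at $x$ and costs $4\omega$. It covers $(v,\rho)$ if $\omega\le\rho$ and both $s_v$ and $d_v$ are within $\omega$ of $x$. Its cost will pay for one detour to a nearby request.

A *loop* is a closed walk from a *center* $x$, together with a scale $\omega$ called its *reach*. Its *price* is its cost plus $2\min\{3\omega,c(o,x)\}$. A token $(v,\rho)$ is *eligible* for the loop if $\rho<\omega$ and $c(x,s_v)\le\omega$.

A *column* is a loop given by a path in the assembly graph with at most $2K$ items per arc. It *claims* every eligible token that is owned by one of its arcs and covered by an item of that same arc. Consider the linear program
$$\begin{aligned}\min\ &\sum_C\mathrm{price}(C)\,z_C\\ \text{s.t. }&\sum_{C\text{ claims }(v,\rho)}z_C\ge y_v&&\text{for all tokens }(v,\rho),\\&\sum_vy_v\ge q,\qquad0\le y\le1,\qquad z\ge0.\end{aligned}\tag{LP}$$

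A path claims each token at most once. Hence (LP) can be written as a polynomial-size flow program, with one assembly graph for each pair $(x,\omega)$. Cycles in these graphs own no tokens and can be discarded. Path decomposition gives an optimal solution with polynomial support, and we may assume $z\le1$.

**Lemma 6.** *For a suitable $K=K(\epsilon)$, the value of (LP) is at most $(1+\epsilon)\ell$.*

*Proof.* Start with an optimal tour, viewed as a loop with center $o$ and reach $\omega_{\max}$. We turn it into columns by *cuts*.

To cut a subwalk $Q$ from $x$ to $x'$, let $\omega$ be the least scale that is at least $\mathrm{rad}(Q)$, so $\omega\le2\,\mathrm{rad}(Q)$. Replace $Q$ by the port $(x,\omega)$ and the drive from $x$ to $x'$. These cost at most $9\,\mathrm{rad}(Q)$. Form a new loop of reach $\omega$ from $Q$ and the drive from $x'$ to $x$. The total price rises by at most $22\,\mathrm{rad}(Q)$. It will never exceed $2\ell$, so the required scale exists.

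If $Q$ covers $(v,\rho)$, then both endpoints of $v$ are within $\omega$ of $x$. Depending on whether $\omega\le\rho$, we obtain:

(∗) Either the new port covers $(v,\rho)$, or this token is eligible for and covered by the new loop.

Let $B$ be a large constant. Call a walk *$B$-taut* if $c(Q)\le B\,\mathrm{rad}(Q)$ for all its subwalks $Q$. We process a loop of cost $w$ in two steps.

*Step 1.* While the loop is not $B$-taut, cut an inclusion-minimal violating subwalk $Q$. Each cut lowers the cost of the loop by at least $(B-9)\,\mathrm{rad}(Q)$. The total price therefore rises by at most $22w/(B-9)$.

Every new loop is $(B+2)$-taut. Indeed, deleting at most two final items from any of its subwalks leaves a proper, possibly empty, subwalk of $Q$. Each deleted item costs at most the radius of the subwalk.

*Step 2.* We now have $(B+2)$-taut loops of total cost at most $2w$. Split each by Lemma 1 with $\eta=B^{-2}$, and cut every piece of every cluster. The two replacement items stay in the block of the piece. Each block then has at most $2K$ items, so each of these loops becomes a column.

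The radii of the pieces sum to at most $2w/B^2$. The price thus rises by at most $44w/B^2$. By tautness, the new loops cost at most $(B+3)\cdot2w/B^2\le w/2$ in total. We process them recursively. New loops of cost zero have reach zero and no eligible tokens, and we discard them. Costs are integers, so the recursion ends. The total price is $(1+O(1/B))\ell$.

By (1) and (∗), every token of a request on the optimal tour is claimed by some column. Giving these requests and columns value 1 yields a feasible solution. ∎

We now round a solution $(y,z)$. Order the requests as $v_1,v_2,\dots$ by nonincreasing $y$. Put first a dummy request $v_0$ with source and destination $o$ and with $y_{v_0}=1$.

An *anchored tour* is a closed walk without ports that starts at the source of one request, its *anchor*. It serves only later requests, its *heads*, once each.

**Lemma 7.** *Each column $C$ in the support can be converted into an anchored tour of length at most $\mathrm{price}(C)$, so that every $v\ne v_0$ is a head of tours of total $z$-value at least $y_v$.*

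*Proof.* Let $\delta_v$ be the distance from $s_v$ to the nearest source of an earlier request. Let $\rho_v$ be the largest scale with $2\rho_v<\delta_v$, or $0$ if $\delta_v=0$. The heads of $C$ are the requests $v$ for which $C$ claims $(v,\rho_v)$. The coverage statement is then a constraint of (LP).

Let $C$ have center $x$ and reach $\omega$, and let $v$ be its earliest head. (Columns without heads are dropped.) Since $\omega>\rho_v$, we have $\delta_v\le2\omega$. Some request before $v$ therefore has its source within $3\omega$ of $x$. As the anchor we take that request or $v_0$, whichever has its source closer to $x$. The price pays for the trip to $x$ and back.

Follow $C$ and serve each head either by its ride or by a detour from a port that covers its token. A detour from a port $(x',\omega')$ costs at most $4\omega'$.

If $\omega'>0$, the port is used at most once. Otherwise it would cover $(u,\rho_u)$ and $(v,\rho_v)$ with $u$ before $v$. Then $\rho_v>0$ and $\delta_v\le2\omega'\le2\rho_v<\delta_v$, a contradiction. So the ports pay for all detours. ∎

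**Lemma 8.** *Suppose there are $p$ anchored tours as in Lemma 7. Let $\xi>0$ and $N\ge\max\{4p/\xi,\ 8\xi^{-2}\ln(2n)\}$. In expected time polynomial in $N$ and the input, we can find $N$ closed walks from $o$ of total length at most $(1+\ln2)N\sum_Cz_Cc(C)$ such that each $v$ is served by at least $g_v=\lfloor N(y_v-\xi)\rfloor$ of them.*

*Proof.* Make $\lfloor Nz_C\ln2\rfloor$ *solid* copies and $\lfloor Nz_C/2\rfloor$ *divisible* copies of each tour $C$. We process the requests with $g_v>0$ in order. The current *members* of a copy are its anchor and its processed heads, in the order of the tour.

A solid copy is the closed walk from the source of its anchor that serves its processed heads. It receives one of $N$ colors as a whole. A divisible copy is the corresponding open walk. It consists of rides and of empty *links* between consecutive members. Each ride and link is colored separately or left unused.

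For each color we maintain a set of processed requests that contains $v_0$. The links and solid copies of that color connect this set, and each of its requests other than $v_0$ has a ride of that color. We also maintain that each processed $v$ has at least $g_v$ colors. Initially $v_0$ has all colors.

Immediately after a request is processed, each solid copy anchored at it independently receives a uniformly random color among the colors of that request. This includes $v_0$.

To process $v$, first insert it into the solid copies of which it is a head. It acquires their colors. Next consider, one at a time, the divisible copies with head $v$. Let $u$ be the member before $v$, and let $w$ be the member after $v$, if there is one. The links $uv$ and $vw$ replace $uw$. There are three cases.

1. *The link $uw$ has a color that $v$ lacks.* Give this color to both new links and to the ride of $v$.
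2. *The link $uw$ has a color that $v$ has.* Deleting $uw$ leaves at most two components in this color, and one of the two new links restores connectivity. Color that link and leave the other unused.
3. *The link $uw$ is unused or does not exist.* Leave the new links unused.

In cases 2 and 3 an unused link joins $v$ to a processed request $u'$, which has at least $g_v$ colors. If $v$ has fewer than $g_v$ colors, pick a color that $u'$ has and $v$ lacks. Give it to this link and to the ride of $v$.

Thus each divisible copy gives $v$ a new color until $v$ has $g_v$ colors. The number of these copies is at least $Ny_v/2-p\ge g_v/2+\xi N/4$. It suffices that the solid copies supply $g_v/2-\xi N/4$ colors.

There are at least $Ny_v\ln2-p\ge g_v\ln2$ solid copies with head $v$. Unless the process failed earlier, each chose uniformly from at least $g_v$ colors. If $i$ distinct colors have appeared, the next is new with conditional probability at least $1-i/g_v$. The number of distinct colors therefore dominates the number of occupied bins when $\lceil g_v\ln2\rceil\le N$ balls are thrown into $g_v$ bins.

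That number has mean at least $g_v/2$. By the bounded differences inequality, it falls below $g_v/2-\xi N/4$ with probability at most $e^{-\xi^2N/8}\le1/(2n)$. So the whole process succeeds with probability at least $1/2$, and we repeat it until it does.

Finally, add an empty reverse drive for each colored link and ride of a divisible copy. Each color is now a connected Eulerian digraph containing $o$, and we take an Euler tour. By the triangle inequality, a solid copy of $C$ costs at most $c(C)$, and a divisible copy costs at most $2c(C)$ over all colors. This gives the stated total. ∎

*Proof of Theorem 5.* Apply Lemmas 6–8 with $\xi=\epsilon/n$. Add each $v$ by a round trip to at most $\xi N+2\le2\xi N$ further walks, so that at least $Ny_v$ walks serve it. This raises the average length by at most $2n\xi\Gamma\le2\epsilon\ell$. Return the uniform distribution on the $N$ walks and rescale $\epsilon$. ∎

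### 4.2 Single Vehicle

Theorem 5 gives a $\beta$-solver with $\beta=1.694$. We reweight its output to minimize the expected length subject to the quota. A basic solution uses at most two tours. If one of them is no longer than the other and serves no fewer requests, we keep only that tour. We may therefore assume that **the length of a stop's tour and the number of requests it serves have nonnegative covariance**.

> **Algorithm 1.** Let $L$ be a large constant and $\eta=2^{-L}L^{-2}$.
>
> 1. For all $1\le J\le L+3$ and all integers $0\le q_0<\dots<q_J\le n$, apply Lemma 3 with
> $$a_0=n-q_0+\tfrac{n-q_J}2,\qquad a_j=n-\tfrac{q_{j-1}+q_j}2+\tfrac{n-q_J}2\quad(j\ge1).$$
> 2. Build a graph on $\{0,\dots,n\}$. For each plan found, add an arc $(q_0,q_J)$ of length $\sum_ja_j\lambda_j$.
> 3. Find a shortest path from $0$ to $n$.
> 4. Execute its plans in order, window by window as in Lemma 2. Return to $r$ after each plan.

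**Lemma 9.** *Algorithm 1 serves all requests, and its expected total latency is at most the length of the path.*

*Proof.* Total latency is the integral over time of the number of unserved requests. Consider one plan. Define $N_j$ like the count $n_j$, but using the numbers of requests on the drawn tours instead of the quotas. The sets $U_b$ are disjoint, so at most $n-N_j$ requests are unserved after window $j$. Also $\mathbf E[N_j]\ge q_j$. In the last plan this forces $N_J=n$.

Condition on all tours. By Lemma 2, window $j\ge1$ contributes in expectation at most $\Lambda_j/2$ for each newly served request and $\Lambda_j$ for each request left unserved. This is at most $\Lambda_j\big(n-(N_{j-1}+N_j)/2\big)$.

The load $\Lambda_j$ is independent of $N_{j-1}$. It has nonnegative covariance with $N_j$, because the stops are independent. The expected contribution is therefore at most $\lambda_j\big(n-(q_{j-1}+q_j)/2\big)$.

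Window 0 contributes at most $\lambda_0(n-q_0)$, since the earlier plans leave at most $n-q_0$ requests in expectation. The return to $r$ has length at most $\frac12\sum_j\lambda_j$ and delays at most $n-q_J$ requests in expectation. These terms sum to $\sum_ja_j\lambda_j$. ∎

*Proof of Theorem 4.* Let $\tau_1\le\dots\le\tau_n$ be the latencies of an optimal route, and let $\tau_0=0$. We construct a random path from $0$ to $n$ of expected length at most $(3.185+O(1/L))\sum_i\tau_i$. By Lemma 9 this suffices.

*Choosing the arcs.* Choose $\theta$ uniformly from $\{0,\dots,L-1\}$. The thresholds $2^{\theta+hL}$, $h\in\mathbb Z$, divide the ranks $i$ into *stages* according to $\tau_i$. Let $\tau_i^-$ be the largest threshold strictly below $\tau_i$. Its $L$ possible values are distinct powers of two, so $\mathbf E[\tau_i^-]\le2\tau_i/L$.

Consider a nonempty stage with ranks $q+1,\dots,q'$. Let $P$ be the optimal route up to delivery $q'$, preceded by a drive of length zero. Split $P$ by Lemma 1.

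Traverse $P$ with a clock that runs at rate 2 on singleton items and at rate $\beta$ on cluster items. Let $M(x)$ and $W(x)$ be the singleton length and the cluster length traversed by clock time $x$. Then
$$2M(x)+\beta W(x)\le x,\tag{2}$$
with equality until $P$ ends. Delivery $i$ occurs at a clock time $\sigma_i\in[\tau_i,2\tau_i]$.

Let $\alpha=3.4$ and take the grid $\{\alpha^{u+h}:h\in\mathbb Z\}$, with $u$ uniform in $[0,1)$. Group the ranks of the stage by the least grid point that is at least $\sigma_i$. There are $J\le L+3$ nonempty groups. Window 0 ends at delivery $q$ (after the initial drive if $q=0$). Window $j\ge1$ ends at the last delivery of group $j$. By Lemma 3, there is an arc $(q,q')$ of length at most $\sum_ja_j\bar\lambda_j$.

*Charging the ranks.* By the definition of the $a_j$, this sum can be distributed as follows. A rank in group $j$ pays $\sum_{l<j}\bar\lambda_l+\bar\lambda_j/2$. A rank beyond $q'$ pays $\frac32\sum_j\bar\lambda_j$.

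By (2) and the geometric growth of the grid, $\sum_j\bar\lambda_j=O(\tau_{q'})$, with an absolute constant. Rank $i$ therefore pays $O(\tau_i^-)$ for all earlier stages together.

Now consider its own stage, where it lies in group $j$. Since $c(P)\le2^L\tau_i$, the terms $40\eta\,c(P)$ contribute $O(\tau_i/L)$. The rest of its payment is
$$M_{j-1}+M_j+\tfrac12\beta W_j+\sum_{l<j}\beta W_l.$$
The terms with index 0 are $O(\tau_q)=O(\tau_i^-)$.

Write $\sigma=\sigma_i$ and let $X$ be the least grid point that is at least $\sigma$. For $0\le t<j$, window $j-t$ ends by clock time $X/\alpha^t$. By monotonicity and (2), the terms with positive index sum to at most
$$\frac X2+\sum_{\text{grid points }x<\sigma}\big(x-M(x)\big).\tag{3}$$

*Averaging over the grid.* Put $b=\beta W(\sigma)/\sigma\in[0,1]$. Then
$$\tau_i=M(\sigma)+W(\sigma)=\tfrac\sigma2(1+\gamma b),\qquad\gamma=2/\beta-1>0.18063.$$
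The function $M$ has slope at most $1/2$, so $M(x)\ge(x-b\sigma)/2$ for $x\le\sigma$. Grid points have intensity $dx/(x\ln\alpha)$, and $\mathbf E[X]=\sigma(\alpha-1)/\ln\alpha$. The expectation of (3) is thus at most
$$\frac1{\ln\alpha}\left(\frac{(\alpha-1)\sigma}2+\sigma-\int_{b\sigma}^{\sigma}\frac{x-b\sigma}{2x}\,dx\right)=\frac\sigma2\cdot\frac{\alpha+b-b\ln b}{\ln\alpha}.$$

For every real $a$ we have $b-b\ln b\le ab+e^{-a}$. Take $a=0.704$ and note that $3.185\ln3.4>3.8977$. Then
$$\alpha+b-b\ln b\le3.895+0.704\,b\le3.185\,(1+\gamma b)\ln\alpha.$$
So (3) has expectation at most $3.185\,\tau_i$. All other payments of rank $i$ have expectation $O(\tau_i/L)$. A sufficiently large $L$ gives the ratio 3.19. ∎

## 5 Release-Time Constraints

As in [9], latency is measured from time zero rather than from the release time. We handle release times by starting each tour only after its requests are available.

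**Theorem 10.** *For point-to-point requests with release times and every fixed $\epsilon>0$, randomized algorithms with expected polynomial running time achieve the following ratios:*

1. *$4/\ln3+\epsilon$ for MLP, where $4/\ln3<3.641$;*
2. *$2\mu^*+\epsilon$ for single-depot $k$-MLP, where $2\mu^*<7.183$;*
3. *$8.163$ for multi-depot $k$-MLP.*

Parts 1 and 3 need a length bound that always holds, so they use a different solver. We rely on the following result of Chaudhuri et al. [8] (see also [16, Section 4.1]). Suppose we are given an undirected graph with nonnegative edge lengths, a root, polynomially bounded integer node weights, and a quota. For fixed $\epsilon$, one can find in polynomial time a rooted tree that meets the quota and is at most $1+\epsilon$ times as long as the shortest rooted walk that does.

A *$t$-excursion* is a random closed route from a depot that serves a fixed set of requests, all with $T_v\le t$. Ignoring release times, it lasts at most $2(1+\epsilon)t$ and delivers each of its requests at expected time at most $(1+\epsilon)t$. It is feasible whenever it starts at time $t$ or later.

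**Lemma 11.** *Given a depot, a time $t$, and polynomially bounded integer weights on the requests with $T_v\le t$, we can find in polynomial time a $t$-excursion that serves at least as much weight as any walk of length at most $t$ from that depot.*

*Proof.* We first build a deterministic $(2+\epsilon)$-solver. For each $v\in R'$, add to the metric a private path from $s_v$ to $d_v$. It has $h+1$ equal edges of total length $c(s_v,d_v)$, and its $h$ inner nodes each have weight $\pi_v$. Apply the cited result with quota $hq$ and accuracy $1/h$.

Let $f_v$ be the fraction of the inner nodes of $v$ in the tree. Then $\sum_vf_v\pi_v\ge q$, and the tree contains at least $f_vh$ edges of the path of $v$. Complete the paths with $f_v=1$.

For $0<f_v<1$, the parts of the path in the tree hang from its endpoints, and we remove them. Among these requests, choose whole paths greedily by weight per unit length until their weight is at least the removed fractional weight. Their length exceeds the corresponding sum of $f_vc(s_v,d_v)$ by at most one ride, which is at most $2D$.

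The result is connected and has length at most $(1+1/h)^2\,\mathrm{Tour}(o,R',q)+2D$. Treat each private path as one edge and traverse every edge in both directions. For large constant $h$ this gives the solver.

Now apply Lemma 3 with $J=0$, $a_0=1$, $\eta=\epsilon/40$ and every target. If a walk of length at most $t$ meets the target, the plan has load at most $2(1+\epsilon)t$. Take the largest target with such a load and apply Lemma 2. ∎

### 5.1 Single Depot: Proof of Theorem 10, Parts 1 and 2

**Part 1.** We use a tripling schedule, as in the online algorithm of Krumke et al. [13]. Let $t_j=3^{u+j}$ for $j\ge0$, with $u$ uniform in $[0,1)$. At time $(1+\epsilon)t_j$, start the $t_j$-excursion of Lemma 11 with unit weights. It ends by time $(1+\epsilon)t_{j+1}$, and its requests have expected latency at most $2(1+\epsilon)t_j$.

Let $\tau_i$ be the $i$-th smallest optimal latency, and let $X$ be the least $t_j\ge\tau_i$. At least $i$ requests have been served after the phase of $X$. Since $\mathbf E[X]=2\tau_i/\ln3$, summing over $i$ and rescaling $\epsilon$ proves the claim.

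**Part 2.** We follow [9] but cut the tours differently. For a time $t$, consider the requests that a vehicle could deliver by time $t$ if it served nothing else. Give the arc $(v,w)$ length $c'(v,w)=c(d_v,s_w)+c(s_w,d_w)$, treating the depot as a dummy request and as the root.

We use the packing theorem of [16, Theorem 3.1]. Suppose that rational arc values $x\ge0$ have in-flow at least out-flow at every non-root node, and support a flow of value $y_v\le1$ from the root to each $v$. Then one can compute a distribution over rooted arborescences that uses each arc $e$ with probability at most $x_e$ and contains each $v$ with probability at least $y_v$.

Maximize $\sum_vy_v$ under these constraints and $c'\cdot x\le kt$. The prefixes of the optimal routes give a feasible solution. So the resulting arborescence $F$ has $\mathbf E[c'(F)]\le kt$ and contains, in expectation, at least as many requests as the optimum serves by time $t$. As in Section 4.2, we may assume that its length and size have nonnegative covariance.

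View a depth-first traversal of $F$ as a circle of length $2c'(F)$, and place each request at its first visit. The $c'$-distance from a request to the next is at most the distance along the circle. Cut the circle into $k$ equal segments at a uniformly random offset.

Each vehicle takes one segment. It delivers the first request within time $t$ and waits until $t$ has elapsed, when all its requests are released. It then serves the rest in order and returns to the depot. The phase fits in time $\Lambda=2t+2c'(F)/k$, and $\mathbf E[\Lambda]\le4t$. Each request is uniformly positioned in its segment, so its expected delivery time within the phase is at most $t+c'(F)/k=\Lambda/2$.

Run independent phases for $t_j=(\mu^*)^{u+j}$, $j\ge0$, and define $X$ as in Part 1. The covariance argument of Lemma 9 charges rank $i$ at most $4\big(X/2+X/(\mu^*-1)\big)$. The expectation of this charge is $2\tau_i(\mu^*+1)/\ln\mu^*=2\mu^*\tau_i$. ∎

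### 5.2 Multiple Depots: Proof of Theorem 10, Part 3

Let $\alpha=1.63$, let $m$ be a large constant, and put $t_j=\alpha^{j/m}$. Choose $J$ so that $t_J\ge\max_vT_v+2n\max_{x,x'}c(x,x')$, which bounds all optimal latencies. We use the configuration LP of [16], with $Q$ ranging over the request sets of $t_j$-excursions from $r_i$ and with $0\le j,l\le J$:
$$\begin{aligned}\min\ &\sum_{i,v,l}t_l\,x_{ivl}\\\text{s.t. }&\sum_{i,l}x_{ivl}=1\quad\forall v,\qquad\sum_Qz_{ijQ}\le1\quad\forall i,j,\\&\sum_{Q\ni v}z_{ijQ}\ge(1-\epsilon)\sum_{l\le j}x_{ivl}\quad\forall i,j,v,\qquad x,z\ge0.\end{aligned}$$

**Solving the LP.** The dual maximizes $\sum_va_v-\sum_{i,j}b_{ij}$ subject to $b,\theta\ge0$ and
$$a_v\le t_l+(1-\epsilon)\sum_{j\ge l}\theta_{ijv},\qquad\sum_{v\in Q}\theta_{ijv}\le b_{ij}.$$

To separate the second family approximately, discard the requests that are released after $t_j$ or that no walk of length $t_j$ from $r_i$ can serve. Scale the largest remaining weight to $n/\epsilon$, round down, and apply Lemma 11. This finds at least a $1-\epsilon$ fraction of the weight that optimal vehicle $i$ serves by time $t_j$.

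Suppose that no violated constraint is found. For each $v$, take the first dual constraint at its optimal vehicle and its rounded-up optimal latency. Summing over $v$ shows that the dual value is at most $\alpha^{1/m}\mathrm{OPT}$. The ellipsoid method therefore refutes every larger value using polynomially many excursions. Restricting the primal to these gives a solution of value at most $(1+\epsilon)\alpha^{1/m}\mathrm{OPT}$.

**Rounding.** Each vehicle $i$ independently picks a uniformly random residue modulo $m$. For each $j\ge0$ in that class, it independently samples an excursion from $z_{ij}$ and starts it at time $2(1+\epsilon)t_j/(\alpha-1)$. For $j>J$ it reuses $z_{iJ}$, until all requests are served. Each start time is at least $t_j$, and each excursion ends before the vehicle's next one begins.

Fix $v$ and let $j^*$ be the first index at which a sampled excursion contains it. Its expected latency is at most
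$$(1+\epsilon)\,\frac{\alpha+1}{\alpha-1}\,\mathbf E[t_{j^*}].$$

For vehicle $i$, let $X_j=(1-\epsilon)\sum_{l\le j}x_{ivl}$, which is nondecreasing in $j$ and zero for $j<0$. Define
$$p_j=\prod_{h\ge0}(1-X_{j-hm}),\qquad F_j=\frac1m\sum_{l=j-m+1}^{j}p_l.$$
The vehicle misses $v$ through index $j$ with probability at most $F_j$. The sequence $p_j$ is nonincreasing, so
$$F_{j-1}-F_j=X_jp_{j-m}/m\ge X_jF_{j-1}/m.$$
Hence $F_j\le\exp(-\sum_{l\le j}X_l/m)$. Multiplying over the vehicles and applying Jensen's inequality gives
$$\Pr[j^*>j]\le\sum_{i,l}x_{ivl}\,e^{-(1-\epsilon)\max\{j-l+1,\,0\}/m}.$$

Thus $j^*$ is stochastically dominated by $l+mZ/(1-\epsilon)$, where $l$ is drawn according to $x$ and $Z$ is an independent exponential variable of mean 1. Therefore
$$\mathbf E[t_{j^*}]\le\frac{\sum_{i,l}t_l\,x_{ivl}}{1-(\ln\alpha)/(1-\epsilon)}.$$

Sum over $v$. As $\epsilon\to0$ and $m\to\infty$, the ratio tends to
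$$\frac{\alpha+1}{(\alpha-1)(1-\ln\alpha)}<8.1629.$$
Suitable constants $\epsilon$ and $m$ give 8.163. ∎

## References

[1] A. Archer, A. Levin, D. Williamson. A faster, better approximation algorithm for the minimum latency problem. *SIAM J. Comput.*, 2008.

[2] S. Armbruster, M. Mnich, M. Nägele. A (3/2+1/e)-approximation algorithm for ordered TSP. *APPROX*, 2024.

[3] J. Bang-Jensen, A. Frank, B. Jackson. Preserving and increasing local edge-connectivity in mixed graphs. *SIAM J. Discrete Math.*, 1995.

[4] J. Blauth, M. Nägele. An improved approximation guarantee for prize-collecting TSP. *STOC*, 2023.

[5] A. Blum, P. Chalasani, D. Coppersmith, W. Pulleyblank, P. Raghavan, M. Sudan. The minimum latency problem. *STOC*, 1994.

[6] A. Blum, S. Chawla, D. Karger, T. Lane, A. Meyerson, M. Minkoff. Approximation algorithms for orienteering and discounted-reward TSP. *SIAM J. Comput.*, 2007.

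[7] M. Böhm, Z. Friggstad, T. Mömke, J. Spoerhase. Approximating traveling salesman problems using a bridge lemma. *SODA*, 2025.

[8] K. Chaudhuri, B. Godfrey, S. Rao, K. Talwar. Paths, trees, and minimum latency tours. *FOCS*, 2003.

[9] A. Das, S. Gollapudi, A. Kim, D. Panigrahi, C. Swamy. Minimizing latency in online ride and delivery services. *WWW*, 2018. arXiv:1802.02744.

[10] G. Frederickson, M. Hecht, C. Kim. Approximation algorithms for some routing problems. *SIAM J. Comput.*, 1978.

[11] I. Gholami, M. Hajiaghayi, P. Jabbarzade, M. Mahdavi, C. Yun. A 1.94281-approximation for k-MST. arXiv:2612.22839.

[12] M. Goemans, J. Kleinberg. An improved approximation ratio for the minimum latency problem. *Math. Program.*, 1998.

[13] S. Krumke, W. de Paepe, D. Poensgen, L. Stougie. News from the online traveling repairman. *Theoret. Comput. Sci.*, 2003.

[14] H. Li. Reducing prize-collecting stroll and related routing problems to prize-collecting TSP. arXiv:2606.18157.

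[15] H. Li. Reducing asymmetric path TSP to asymmetric TSP. arXiv:2611.21453.

[16] I. Post, C. Swamy. Linear-programming based approximation algorithms for multi-vehicle minimum latency problems. *SODA*, 2015. arXiv:1411.4573.

[17] R. Sitters. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. *SODA*, 2014.

[18] V. Traub, J. Vygen, R. Zenklusen. Reducing path TSP to TSP. *STOC*, 2020.

[19] A. Zelikovsky. Better approximation bounds for the network and Euclidean Steiner tree problems. Technical report, University of Virginia, 1996.
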